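# Output-Sensitive Groundings of Datalog over Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Deep, Koutris, Roy and Tannen showed that a Datalog program of IDB arity $k$ and submodular width $w$ can be grounded over any dioid in time $\widetilde O(n^{k-1}(m^w+n^{kw}))$, where $m$ is the input size and $n$ is the size of the active domain. This bound pays for every IDB fact that could be written down. We show that it suffices to pay for the $N$ facts that are derivable. A grounding can be constructed in time and size
$$O\big(N^{1-1/k}\,(m+N)^{w}\big),$$
in data complexity and with constant-time hashing, without knowing $N$ in advance. Since $N=O(n^k)$, this is never worse than the earlier bound. It has no logarithmic factor, which to our knowledge is new even for Boolean conjunctive queries. The exponent can be replaced by a width that also uses non-Shannon inequalities and is strictly smaller for some programs. Without idempotence, the bound holds with the fractional hypertree width. Finally, the size bound is optimal up to a constant factor in the worst case over programs with given $k$ and $w$, even among cyclic groundings. When $N$ is polynomially larger than $m$, this last result assumes that $kw$ is an integer.

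## 1 Introduction

Interpreting Datalog over a semiring gives one language for reachability, shortest paths, program analysis and provenance [5, 13]. Zhao et al. [25] evaluate such a program in two phases. They translate the program and its input into a system of polynomial equations, called a grounding, and then solve the system. For several important classes of semirings the second phase takes linear or almost linear time, so the first phase determines the exponent.

Their main theorem concerns dioids, the semirings with idempotent addition. If the IDB predicates have arity at most $k$ and the rule bodies have submodular width at most $w$, it constructs a grounding in time and size
$$\widetilde O\big(n^{k-1}(m^{w}+n^{kw})\big). \tag{1}$$
The construction assumes that each IDB relation contains all $n^k$ possible tuples and runs the PANDA algorithm [6] once per rule body.

Non-recursive query evaluation has since improved in two ways. PANDAExpress [7] reduces the overhead of PANDA to one logarithm, and acyclic queries now have algorithms whose cost depends sublinearly on the actual output size, apart from writing the output [9, 16]. If the derivable IDB facts were given, these tools would replace $n^k$ in (1) by the number of those facts. But they need their input relations in advance, and in a recursive program those relations are what we are computing. Rerunning them in every iteration multiplies the cost by the number of iterations, which can be as large as the number of facts.

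**Our Contribution.** We show that this loss can be avoided. For every program over a dioid, we find the derivable facts and construct a grounding in total time $O(N^{1-1/k}(m+N)^w)$, where $N$ counts the derivable facts of all IDB predicates (Theorem 3.1). The machine model is that of [25], including constant-time hashing. This improves (1) in three respects.

1. The quantity $n^k$ is replaced by $N$ in both factors. For example, if $m,N=\Theta(n)$, the exponent of $n$ drops from $kw+k-1$ to $w+1-1/k$.
2. The polylogarithmic factor disappears, also when $N=\Theta(n^k)$.
3. The exponent $w$ may be a width that is never larger than the submodular width and is smaller for some programs.

The main tool is a procedure that assigns the matches of a rule body to tree decompositions while tuples are still arriving. It keeps a counter for each partial tuple and increments counters whenever their logarithms violate an information inequality. An entropy argument bounds the number of increments.

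We also prove an unconditional lower bound on grounding size. It matches the upper bound up to a constant factor on a family of programs, with $kw$ an integer when $N$ is polynomially larger than $m$ (Theorem 3.5).

## 2 Preliminaries

### 2.1 Datalog over Semirings

***Semirings and Programs.*** As in [25], every semiring $\sigma$ is commutative, naturally ordered, $\omega$-complete and $\omega$-continuous. It is a *dioid* if $a\oplus a=a$ for all $a$. An example is $\mathsf{Trop}^+=(\mathbb R_+\cup\{\infty\},\min,+,\infty,0)$.

A program $P$ has one rule $T(\mathbf x_H)\leftarrow\varphi_1\oplus\varphi_2\oplus\cdots$ for each IDB predicate $T$, and one IDB predicate is the target. Each summand is a *sum-product query*
$$\varphi(\mathbf x_H):\quad \bigoplus_{\mathbf x_{[\ell]\setminus H}}\ \bigotimes_{J\in\mathcal E}T_J(\mathbf x_J).$$
Here $\mathcal E$ is a nonempty multiset of subsets of $[\ell]$ that covers $[\ell]$, and each $T_J$ is an EDB or IDB predicate. We identify an atom with its member of $\mathcal E$. The semantics is the least fixpoint. We write $\mathsf{arity}(P)$ for the largest IDB arity.

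***Tuples and Matches.*** An *$X$-tuple* $a$ assigns constants to the variables in $X\subseteq[\ell]$, and $a_S$ is its restriction to $S\subseteq X$. A set of facts determines, for each atom $J$, the set $R_J$ of $J$-tuples that turn the atom into one of those facts. A *match* is an $[\ell]$-tuple $a$ with $a_J\in R_J$ for every atom. Its restriction $a_H$ is an *answer*.

An IDB fact is *derivable* if $P$, read as an ordinary Boolean program, derives it from the EDB facts in the input.

***Groundings.*** A grounding for a set of EDB facts is a system of polynomial equations, one per variable. It has a variable for each derivable target fact and may have other variables. Its coefficients are $\mathbf 0$, $\mathbf 1$ and symbols for the annotations of the EDB facts. Its size is the number of occurrences of variables and coefficients. It is *$\sigma$-equivalent* to $P$ if, for every choice of annotations in $\sigma$, its least fixpoint gives the target facts the same values as $P$.

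***Parameters & Computational Model.*** The input has $m\ge1$ facts and $n$ distinct constants. We let $N$ be the number of derivable IDB facts, or $1$ if there are none. If $\mathsf{arity}(P)\le k$, then $N=O(n^k)$.

The program is fixed, and logarithms are binary. We use the word RAM and, like [25], charge constant time per hash-table operation. Search trees give deterministic worst-case bounds at the price of one logarithmic factor in time, with no change in size.

### 2.2 Widths

***Tree Decompositions.*** A tree decomposition $(\mathcal T,\chi)$ of $\varphi$ is a tree with a bag $\chi(t)\subseteq[\ell]$ at each node. Every atom must lie in a bag, and the bags containing any one variable must form a connected subtree (the *running intersection property*). Let $\mathcal F$ be the finite set of decompositions in which no bag contains another. A query is *acyclic* if it has a *join tree*, that is, a decomposition whose nodes are its atoms. A program is *rulewise-acyclic* if all its queries are acyclic.

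***Submodular Width.*** A *polymatroid* is a monotone submodular set function $h$ with $h(\emptyset)=0$. Let $\Gamma$ be the set of polymatroids on $[\ell]$ with $h(J)\le1$ for every atom $J$. Put
$$\mathrm{wd}(h)=\min_{(\mathcal T,\chi)\in\mathcal F}\ \max_t h(\chi(t)).$$
The submodular width [20] and the fractional hypertree width are
$$\mathsf{subw}(\varphi)=\max_{h\in\Gamma}\mathrm{wd}(h),\qquad \mathsf{fhw}(\varphi)=\min_{(\mathcal T,\chi)\in\mathcal F}\ \max_{h\in\Gamma}\ \max_t h(\chi(t)).$$
We use the following case of Shearer's inequality. If $1\le r\le|X|$ and a polymatroid $h$ is at most $1$ on every $r$-subset of $X$, then $h(X)\le|X|/r$.

***Information Inequalities.*** The *entropy function* of a random $X$-tuple $a$ maps $S\subseteq X$ to the Shannon entropy of $a_S$. It is a polymatroid. An *information inequality* with *scope* $X_\alpha\subseteq[\ell]$ is an integer linear form $\alpha(h)=\sum_{S\subseteq X_\alpha}\alpha_Sh(S)$ that is nonpositive on the entropy function of every finitely supported random $X_\alpha$-tuple. Some of these inequalities, the *non-Shannon* ones, fail for general polymatroids [24].

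For a finite set $\mathcal I$ of information inequalities, we define
$$\mathsf{subw}_{\mathcal I}(\varphi)=\max_{h\in\Gamma}\ \min\Big(\mathrm{wd}(h),\ \min_{\alpha\in\mathcal I:\ \alpha(h)>0}h(X_\alpha)\Big), \tag{2}$$
where an empty minimum is $\infty$. Thus a polymatroid is discounted if it violates an inequality on a set where its value is small. Clearly $\mathsf{subw}_{\mathcal I}\le\mathsf{subw}_{\emptyset}=\mathsf{subw}$.

The maximum in (2) is attained and rational. Indeed, the expression being maximized is at least $\theta$ exactly when every decomposition has a bag of value at least $\theta$, and every $\alpha\in\mathcal I$ has $\alpha(h)\le0$ or $h(X_\alpha)\ge\theta$. So (2) is the maximum of finitely many bounded rational linear programs.

A width of a program is the largest width of its queries, and is at least $1$ by convention. For a program, $\mathcal I$ denotes a fixed choice of a finite set of inequalities for each query.

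## 3 Framework and Main Results

We keep the two phases of [25] and replace the first. Table 1 compares the bounds.

**Table 1.** Grounding time and size for IDB arity at most $k$. We always have $N=O(n^k)$.

| Semiring | Programs | Zhao et al. [25] | This paper |
|---|---|---|---|
| dioid | all | $\widetilde O(n^{k-1}(m^{\mathsf{subw}}+n^{k\cdot\mathsf{subw}}))$ | $O(N^{1-1/k}(m+N)^{\mathsf{subw}_{\mathcal I}})$ |
| dioid | linear | $\widetilde O(n^{k-1}m^{\mathsf{subw}-1}(m+n^k))$ | $O(N^{1-1/k}m^{\mathsf{subw}-1}(m+N))$ |
| any | all | $O(n^{k-1}(m^{\mathsf{fhw}}+n^{k\cdot\mathsf{fhw}}))$ | $O(N^{1-1/k}(m+N)^{\mathsf{fhw}})$ |
| any | rulewise-acyclic | $O(n^{k-1}(m+n^k))$ | $O(N^{1-1/k}(m+N))$ |

### 3.1 Grounding Generation

***Upper Bounds.*** Our main result is the following.

**Theorem 3.1.** *Let $P$ be a program with $\mathsf{arity}(P)\le k$, where $k\ge1$, and let $\sigma$ be a dioid. Fix any $\mathcal I$, possibly empty, and let $w=\mathsf{subw}_{\mathcal I}(P)\le\mathsf{subw}(P)$. Given only the EDB facts, we can construct a $\sigma$-equivalent grounding in time and size*
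$$O\big(N^{1-1/k}(m+N)^w\big).$$

Two variants follow from the same proof. A program is *linear* if each of its queries has at most one IDB atom.

**Proposition 3.2.** *Over any semiring, the bound of Theorem 3.1 holds with $w=\mathsf{fhw}(P)$. In particular, it holds with $w=1$ for rulewise-acyclic programs.*

**Proposition 3.3.** *Over a dioid, a linear program with $\mathsf{arity}(P)\le k$, where $k\ge1$, can be grounded in time and size $O(N^{1-1/k}m^{\mathsf{subw}(P)-1}(m+N))$.*

The choice of $\mathcal I$ can matter, as Appendix A shows.

**Proposition 3.4.** *There are a recursive program $P$ of arity $1$ and a choice of $\mathcal I$ such that $\mathsf{subw}_{\mathcal I}(P)\le\mathsf{subw}(P)-1/33$.*

***Lower Bounds.*** In terms of $m$, $N$, $k$ and $w$, the size bound is optimal in the following ranges. The proof is in Appendix B.

**Theorem 3.5.** *Let $k\ge1$ be an integer and let $w,\mu\ge1$ be rational. If $\mu<k$, assume that $kw$ is an integer. There is a program $P$ with $\mathsf{arity}(P)\le k$ and $\mathsf{subw}(P)\le w$ with the following property. For infinitely many $s$, there is an input with $m=\Theta(s^\mu)$ and $N=\Theta(s^k)$ on which every $\mathsf{Trop}^+$-equivalent grounding, cyclic or not, has size $\Omega(N^{1-1/k}(m+N)^w)$.*

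### 3.2 Applications

Zhao et al. [25] solve a grounding $G$ with $O(r|G|)$ operations if the semiring has rank $r$, meaning that strictly increasing chains have at most $r$ steps. They use $O(|G|\log|G|)$ operations if it is totally ordered and absorptive, meaning that $\mathbf 1\oplus a=\mathbf 1$ for all $a$. Combining these results with Theorem 3.1 gives the following.

**Corollary 3.6.** *Let $P,k,w$ be as in Theorem 3.1, and let semiring operations have unit cost. Over a fixed dioid of finite rank, $P$ can be evaluated in time $O(N^{1-1/k}(m+N)^w)$. Over a totally ordered absorptive semiring, an additional factor $O(\log m)$ suffices.*

Over the Boolean semiring, monadic programs and Boolean conjunctive queries therefore take time $O(m^{\mathsf{subw}})$. Rulewise-acyclic programs of arity two take time $O((m+N)\sqrt N)$. These include context-free reachability and Andersen's analysis, for which [25] gives $O(n^3)$. Here $N$ counts only facts of the predicates in the program as written, however long its rule bodies are.

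## 4 Grounding of Acyclic Queries

This section grounds one acyclic query whose relations grow over time. Each inserted tuple $b$ has a *label* $\langle b\rangle$, which is a coefficient or a variable. The *monomial* of a match is the product of the labels of the tuples it uses. The *polynomial* of an answer is the sum of the monomials of the matches that restrict to it, with each match counted once.

**Lemma 4.1.** *Let $\psi$ be an acyclic query with at most $k$ head variables, let $\Delta\ge1$ be an integer, and put $D=\Delta^{k-1}+1$. There is an algorithm, depending on $\Delta$ only through $D$, that processes $s\ge1$ insertions into initially empty relations in total time $O(sD)$ and reports only answers of $\psi$.*

*Suppose that, after processing an insertion, it has reported at most $\Delta^k$ distinct answers. Then it has reported every current answer. Moreover, in time $O(sD)$ it can write an acyclic system of equations in which each answer has a variable that expands to its polynomial.*

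*Proof.* Partition the head $H$ into blocks $H^1,\dots,H^k$, each with at most one variable. We run several copies of Yannakakis' bottom-up computation [23], with every list capped at $D$ entries. We call each copy a *pass*.

*(i) One pass.* Root a join tree at an atom $r$ containing a block $H^i$. Define the *key* of the root as $K_r=H^i$. For any other node $t$, let $K_t$ be the intersection of $\chi(t)$ with the bag of its parent. Let $H_t$ be the head variables that occur in the subtree of $t$ but not in $K_t$. By running intersection, $H_t$ is the disjoint union of $(\chi(t)\cap H)\setminus K_t$ and the sets $H_{t'}$ of the children $t'$.

For every $K_t$-tuple $u$, keep an initially empty list $L_t(u)$ of distinct $H_t$-tuples. A list is *full* when it has $D$ entries.

Let $b$ be a tuple of atom $t$. A *combination* for $b$ chooses an entry $v_{t'}\in L_{t'}(b_{K_{t'}})$ for each child $t'$. At a leaf there is exactly one combination. Together with $b$, a combination determines an $H_t$-tuple, its *result*. Distinct combinations for the same $b$ have distinct results.

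We *fire* each combination when it becomes available, unless $b$ has already fired $D$ times. Firing appends the result to $L_t(b_{K_t})$, unless that list is full or already contains it. Pending appends are queued and executed one at a time. When $v$ is appended to a root list $L_r(u)$, we report $u\cup v$.

Index the tuples of each atom by the keys of its children. We visit $b$ when it is inserted and whenever one of its child lists grows, hence $O(D)$ times. At each visit, the new combinations form a Cartesian product of lists, which can be enumerated with constant delay. Since $b$ fires at most $D$ times, the pass takes total time $O(sD)$.

*(ii) Lists that are not full are exact.* By induction on the tree, every entry of $L_t(u)$ is the restriction of a match of the subtree of $t$ that extends $u$. So only answers are reported.

Now suppose that no work is pending. For each non-full list $L_t(u)$ and each entry $v$, write
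$$y_{t,u,v}=\bigoplus\ \langle b\rangle\otimes\bigotimes_{t'\text{ child of }t}y_{t',\,b_{K_{t'}},\,v_{t'}}. \tag{3}$$
The sum ranges over the fired combinations with $b_{K_t}=u$ and result $v$. These equations have total size $O(sD)$.

We claim three things for a non-full list $L_t(u)$:

- it contains the restriction of every subtree match extending $u$;
- its equations mention only variables of non-full lists;
- $y_{t,u,v}$ expands to the sum of the monomials of the subtree matches extending $u\cup v$, each once.

We use induction from the leaves. Take a tuple $b$ with $b_{K_t}=u$. Its fired combinations have distinct results, all of which are in $L_t(u)$. So $b$ has fired fewer than $D$ times, and has therefore fired all its combinations.

If a child list of $b$ is empty, then by induction no subtree match uses $b$, and $b$ contributes nothing to (3). Otherwise each child list is no longer than the number of combinations, so none is full and the induction hypothesis applies to all of them. By running intersection, a subtree match using $b$ is exactly an independent choice of one match, consistent with $b$, for each child subtree. Distributivity proves the claim.

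*(iii) Combining passes.* For each $i\in[k]$, run a pass $i$ with root key $H^i$. Call an $H^i$-tuple *$i$-heavy* once its root list in pass $i$ is full.

Also run a pass $0$, with root key $H^1$, on $\psi$ extended by $k$ atoms. The $i$-th new atom has variables $H^i$ and receives each tuple, with label $\mathbf 1$, when it becomes $i$-heavy. These atoms can be attached to the join tree as leaves, and each receives at most $s$ tuples. All passes together take time $O(sD)$.

Suppose that at most $\Delta^k$ distinct answers have been reported. For fixed $i$, each $i$-heavy tuple accounts for $D$ reported answers of its own. There are therefore at most $\Delta^k/D<\Delta$ such tuples. A root list of pass $0$ consequently has at most $\Delta^{k-1}<D$ entries, and is not full.

Let $o$ be any answer. If some $o_{H^i}$ is not $i$-heavy, then by (ii), pass $i$ has reported $o$ and has a variable for its polynomial. Otherwise the new atoms exclude no match restricting to $o$, and the same holds for pass $0$. We designate one such variable for each answer. $\square$

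## 5 Grounding of General Datalog

We next reduce an arbitrary query to acyclic ones, again under insertions. In Sections 5.1 and 5.2, fix a query $\varphi$, a set $\mathcal I$ and a power of two $M\ge2$. The relations $R_J$ start empty, and each receives at most $M$ tuples. Hidden constants do not depend on $M$.

### 5.1 Counters

Let $B\ge M$ be a power of two, to be chosen later. For every $X\subseteq[\ell]$, every $X$-tuple $u$ has a counter $c(u)$, initially $1$. Only counters larger than $1$ are stored. The *level* of $u$ is $\lambda(u)=\lfloor\log c(u)\rfloor$. The *profile* of an $X$-tuple $a$ is the set function
$$f_a(S)=\log B-\lambda(a_S)\qquad(S\subseteq X).$$

The only operation on counters is to *bump* an $X$-tuple $a$, which adds one to $c(a_S)$ for every $S\subseteq X$. Hence, for $Z\subseteq Y$ and every $Z$-tuple $z$,
$$\sum_{Y\text{-tuples }y:\ y_Z=z}\big(c(y)-1\big)\ \le\ c(z)-1. \tag{4}$$
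In particular, profiles are monotone.

We maintain the following *tests*. Each is a linear inequality $\alpha(h)\le\beta$ together with the tuples to which it applies.

| | Inequality | Applies to |
|---|---|---|
| (a) | $h(\emptyset)\le0$ | the empty tuple |
| (b) | $h(J)\le\log M$, for each atom $J$ | the tuples of $R_J$ |
| (c) | $h(X\cup Y)+h(X\cap Y)-h(X)-h(Y)\le0$, for incomparable $X,Y$ | all $(X\cup Y)$-tuples |
| (d) | $\alpha(h)\le0$, for each $\alpha\in\mathcal I$ | the $X_\alpha$-tuples of positive level |

Once a test applies to a tuple, it continues to apply. Also, the entropy function of any finitely supported distribution on the tuples to which a test applies satisfies that test. For (b), this is because $|R_J|\le M$.

Let $q\ge2$ be the number of tests. Let $A$ be the largest sum of absolute coefficients on the left side of a test, and put
$$\gamma=\lceil A(1+\log(q+1))\rceil .$$
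A tuple $a$ *violates* a test that applies to it if $\alpha(f_a)>\beta+\gamma$.

> **Algorithm 1 (Repair).** Initially and after each insertion: while some tuple violates some test, bump that tuple and charge the bump to that test.

**Example 5.1.** For intuition, take the 4-cycle with atoms $12,23,34,41$ and $B=KM^{3/2}$ for a large constant $K$. We ignore factors independent of $K$. Test (b) raises the counter of every input tuple to at least $K\sqrt M$. Consider a match $a$. If $c(a_2),c(a_4)\le KM$, test (c) forces $c(a_{123})$ and $c(a_{134})$ up to $(K\sqrt M)^2/(KM)=K$. If instead $c(a_2)>KM$, the tests pairing $\{2\}$ with $\{3,4\}$ and with $\{1,4\}$ force $c(a_{234})$ and $c(a_{124})$ up to $KM\cdot K\sqrt M/B=K$. The case of $a_4$ is symmetric. So the stored tuples contain all bags of one decomposition of the match, and the usual heavy/light split arises without being programmed.

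A bump made for one test can create violations of others. The next lemma shows that the process nevertheless stops quickly.

**Lemma 5.2.** *Over the whole sequence of insertions, each test is charged fewer than $B$ bumps.*

*Proof.* Otherwise, stop immediately after some test $\alpha(h)\le\beta$ becomes the first to be charged $B$ bumps. At most $qB$ bumps have occurred in total. Let $a^1,\dots,a^B$ be the tuples bumped for this test, with repetitions. Let $f_j$ be the profile of $a^j$ just before its bump, and let $\bar f=\frac1B\sum_jf_j$. Every bump answered a violation, so
$$\alpha(\bar f)>\beta+\gamma. \tag{5}$$

Let $h$ be the entropy function of $a^j$ for a uniformly random $j\in[B]$. Then $\alpha(h)\le\beta$. We show that $\bar f$ is close to $h$.

Fix a subset $S$ of the variables of these tuples. Let $\nu(u)$ be the number of indices $j$ with $a^j_S=u$. Sums over $u$ below range over the at most $B$ tuples with $\nu(u)>0$. With $\Phi=\sum_u\nu(u)\log\nu(u)$, we have
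$$h(S)=\log B-\Phi/B.$$

Let $c_j$ be the value of $c(a^j_S)$ just before the $j$-th of these bumps. At the $i$-th index with $a^j_S=u$, this value is at least $i$. Since $\nu!\ge(\nu/e)^\nu$,
$$\sum_j\log c_j\ \ge\ \sum_u\log\big(\nu(u)!\big)\ \ge\ \Phi-B\log e.$$

For the other direction, let $c^*(u)$ be the counter of $u$ at the stopping time. A bump increments at most one $S$-tuple, so $\sum_uc^*(u)\le B+qB$. Jensen's inequality gives
$$\sum_j\log c_j\ \le\ \Phi+B\sum_u\frac{\nu(u)}B\log\frac{c^*(u)}{\nu(u)}\ \le\ \Phi+B\log(q+1).$$

Now $\bar f(S)=\log B-\frac1B\sum_j\lfloor\log c_j\rfloor$ and $e<q+1$. Therefore $|\bar f(S)-h(S)|\le1+\log(q+1)$ for every $S$. It follows that $\alpha(\bar f)\le\alpha(h)+\gamma\le\beta+\gamma$, contradicting (5). $\square$

In particular, for each $X\subseteq[\ell]$, at all times
$$\sum_{X\text{-tuples }u}\big(c(u)-1\big)<qB. \tag{6}$$
It remains to find the violations without searching all tuples.

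**Lemma 5.3.** *Algorithm 1 can be implemented in total time $O(B)$.*

*Proof.* For $Z\subseteq Y$, a $Z$-tuple $z$ and $j\ge1$, maintain the list $\Lambda(z,Y,j)$ of $Y$-tuples that extend $z$ and have level at least $j$. A tuple joins $O(1)$ lists whenever its level rises. By (4),
$$|\Lambda(z,Y,j)|\le\frac{c(z)-1}{2^j-1}<2^{\lambda(z)+2-j}. \tag{7}$$

Keep a worklist of pairs consisting of a test and a tuple. We repeatedly inspect a pair. If it is a violation, we bump the tuple and leave the pair on the worklist. Otherwise we remove it.

Initially the worklist holds test (a) with the empty tuple. An insertion into $R_J$ adds the corresponding pair for test (b). After a bump, we first update the lists $\Lambda$. Then, for each $X$-tuple $x$ whose level has just risen, say to $i$, we do the following.

1. For each $Y$ incomparable with $X$, put $z=x_{X\cap Y}$. For every $y\in\Lambda(z,Y,\lambda(z)-i+1)$, add $x\cup y$ with test (c) for $X,Y$. Note that $\lambda(z)\ge i$ by (4).
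2. For each $\alpha\in\mathcal I$ with $X\subseteq X_\alpha$, add every tuple of $\Lambda(x,X_\alpha,1)$ with test (d) for $\alpha$.

We check that every violation is on the worklist. Initially all profiles are constant, and tests (b) and (d) apply to no tuple, so only (a) can be violated. A bump cannot create a violation of (a) or (b). It creates a violation of (d) only by changing the level of a restriction of the tuple concerned, possibly the tuple itself. Step 2 covers this case.

Finally, $x\cup y$ violates (c) exactly when
$$\lambda(x)+\lambda(y)-\lambda(z)-\lambda(x\cup y)>\gamma .$$
This can become true only when $\lambda(x)$ or $\lambda(y)$ rises. By symmetry, suppose $\lambda(x)$ has risen to $i$. The inequality implies $\lambda(y)\ge\lambda(z)-i+1$, so step 1 covers this case.

By (7), each list scanned when $x$ reaches level $i$ has fewer than $2^{i+1}$ entries. Summing over levels, a tuple with final counter $c(x)\ge2$ causes $O(c(x))=O(c(x)-1)$ work. By (6), the total is $O(B)$. There are also $O(M)$ insertions and $O(B)$ bumps, and every inspection either bumps a tuple or removes a pair. $\square$

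### 5.2 From Counters to Tree Decompositions

Let $V_X$ be the set of $X$-tuples of positive level. These sets only grow, and $|V_X|<qB$ by (6). A decomposition $(\mathcal T,\chi)$ *covers* a match $a$ if $a_{\chi(t)}\in V_{\chi(t)}$ for every node $t$.

We use Hoffman's error bound [15]. For every real matrix $\mathbf A$ there is a constant $\kappa$ with the following property. If $\mathbf Ax\le\mathbf b$ is feasible and $x_0$ violates each row by at most $\gamma$, then some solution $x$ has $\|x-x_0\|_\infty\le\kappa\gamma$. The constant does not depend on $\mathbf b$.

**Lemma 5.4.** *Let $w\ge\max(1,\mathsf{subw}_{\mathcal I}(\varphi))$ be a fixed rational. For a suitable $B=\Theta(M^w)$, whenever Algorithm 1 has finished its repairs, every current match is covered by some decomposition in $\mathcal F$.*

*Proof.* Let $a$ be a match, and let $\mathcal I_a$ consist of those $\alpha\in\mathcal I$ with $\lambda(a_{X_\alpha})>0$. Consider the linear system saying that

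- $g$ is a polymatroid on $[\ell]$;
- $g(J)\le\log M$ for every atom $J$;
- $\alpha(g)\le0$ for every $\alpha\in\mathcal I_a$.

It has the solution $g=0$. The profile $f_a$ violates each row by at most $\gamma$. Indeed, $f_a$ is monotone, (6) gives $f_a(\emptyset)\ge-\log q$, and every other row is a test that applies to a restriction of $a$.

Only finitely many matrices arise as $a$ varies, and none depends on $M$ or $B$. By Hoffman's bound there is an integer $C\ge0$, depending only on $\varphi$ and $\mathcal I$, such that some solution $g$ satisfies
$$\|g-f_a\|_\infty\le C. \tag{8}$$
Choose $B$ to be the least power of two larger than $2^CM^w$.

The function $h=g/\log M$ belongs to $\Gamma$. If $\alpha\in\mathcal I$ has $\alpha(h)>0$, then $\alpha\notin\mathcal I_a$, so $f_a(X_\alpha)=\log B$. By (8), $h(X_\alpha)>w$. The inner minimum in (2) thus exceeds $w$, which forces $\mathrm{wd}(h)\le w$.

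Take a decomposition attaining $\mathrm{wd}(h)$. Each of its bags satisfies
$$f_a(\chi(t))\le w\log M+C<\log B,$$
so $a_{\chi(t)}$ has positive level. $\square$

The polymatroid $g$ occurs only in the analysis. The algorithm neither computes it nor enumerates the matches.

### 5.3 The Grounding Algorithm

*Proof of Theorem 3.1.* We proceed in four steps.

*(i) Acyclic queries.* For each query $\varphi$ of $P$, run Algorithm 1 with $B$ as in Lemma 5.4. For each $(\mathcal T,\chi)\in\mathcal F$, let $\psi_{\varphi,\mathcal T}$ be $\varphi$ with an additional atom for each bag, whose relation is $V_{\chi(t)}$. This query is acyclic: attach each original atom as a leaf to a bag containing it. Its matches are exactly the matches of $\varphi$ covered by $(\mathcal T,\chi)$.

Maintain each $\psi_{\varphi,\mathcal T}$ by Lemma 4.1. A tuple of $V_{\chi(t)}$ has label $\mathbf 1$. A tuple coming from an EDB fact is labelled by the coefficient of that fact. A tuple coming from an IDB fact $T(o)$ is labelled by a variable $x_{T(o)}$.

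*(ii) Discovering facts.* Keep a set $\mathcal D$ of discovered IDB facts, initially empty. Let $M$ be the least power of two that is at least $\max(2,m+|\mathcal D|)$. Let $\Delta\ge1$ be the least power of two with $\Delta^k\ge|\mathcal D|$, and let $D=\Delta^{k-1}+1$.

We feed the EDB facts and the facts of $\mathcal D$ to the data structures one at a time. To feed a fact, insert it into $R_J$ for every atom it fits and run Algorithm 1. Then pass the new tuples of the sets $R_J$ and $V_X$ to the acyclic queries. Add their reported answers to $\mathcal D$, as facts of the respective head predicates.

After each fact, recompute the parameters. If $M$ or $D$ has changed, begin a new *epoch*: keep $\mathcal D$, discard the other data structures, and feed all facts again. Thus no $R_J$ receives more than $M$ tuples in an epoch. Stop when every fact has been fed in the current epoch.

Every discovered fact is derivable, because Lemma 4.1 reports only answers. At termination, each acyclic query has reported at most $|\mathcal D|\le\Delta^k$ distinct answers, and hence all its answers. By Lemma 5.4, every match of $\varphi$ is a match of some $\psi_{\varphi,\mathcal T}$. So $\mathcal D$ is closed under the rules, and is exactly the set of derivable facts.

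*(iii) Writing the equations.* Output the acyclic systems that Lemma 4.1 provides in the last epoch. Let $y_{\varphi,\mathcal T,o}$ be the variable designated for an answer $o$ of $\psi_{\varphi,\mathcal T}$. For each $T(o)\in\mathcal D$, add
$$x_{T(o)}=\bigoplus_{\varphi,\mathcal T}y_{\varphi,\mathcal T,o}. \tag{9}$$
Here $\varphi$ ranges over the queries in the rule for $T$, and $\mathcal T$ over the decompositions for which $o$ is an answer.

The equations for the auxiliary variables $y$ are acyclic, so they determine $y$ as a polynomial, hence monotone, function of $x$. Eliminating them therefore preserves the $x$-part of the least fixpoint. After elimination, the right side of (9) contains the monomial of each match restricting to $o$, once for each decomposition covering that match, and nothing else. Every match is covered. By idempotence, the right side equals the sum that contains each match once.

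Compare this with the naive grounding, which instantiates every rule over the whole active domain. There, an underivable fact has value $\mathbf 0$ in every Kleene iterate. Deleting these facts and the monomials that contain them changes no other value, and leaves precisely the system just described. Our grounding is therefore $\sigma$-equivalent to $P$.

*(iv) Cost.* In one epoch, Algorithm 1 takes time $O(M^w)$, and each acyclic query receives $O(M^w)$ insertions. The epoch thus costs $O(DM^w)$, including writing the equations if it is the last.

From one epoch to the next, at least one of $M$ and $\Delta^{k-1}$ grows by a factor of two or more, and neither decreases. Since $w\ge1$, these cost bounds form a geometric sum dominated by its last term. Throughout, $|\mathcal D|\le N$, so $M=O(m+N)$ and $\Delta\le2N^{1/k}$. The total is $O(N^{1-1/k}(m+N)^w)$. $\square$

***Fractional Hypertree Width.*** Idempotence was used only because a match can be covered more than once.

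*Proof of Proposition 3.2.* Take $\mathcal I=\emptyset$ and $w=\mathsf{fhw}(P)$. For each query, fix a decomposition attaining its fractional hypertree width. Its bags have value at most $w$ under every $h\in\Gamma$, so the proof of Lemma 5.4 shows that it covers every match. Use only this decomposition in step (i). Each match then occurs exactly once in (9). $\square$

***Linear Programs.*** For a linear program, all but one atom of each query can be given a smaller cardinality bound.

*Proof of Proposition 3.3.* Take $\mathcal I=\emptyset$ and $w=\mathsf{subw}(P)$. Let $\hat m\le M$ be the least power of two that is at least $\max(2,m)$. Use $\log\hat m$ in test (b) for EDB atoms, and let $B$ be the least power of two above $2^C\hat m^{w-1}M$. Lemmas 5.2 and 5.3 hold as before. The polymatroid $g$ in (8) is now at most $\log\hat m$ on EDB atoms. It suffices to show that $\mathrm{wd}(g)\le(w-1)\log\hat m+\log M$.

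This is immediate if the query has no IDB atom. Otherwise let $I$ be that atom, put $\delta=\max(0,g(I)-\log\hat m)$, and define
$$g'(S)=\min\big(g(S),\ g(S\cup I)-\delta\big).$$
This function is monotone and vanishes on $\emptyset$. Both terms of the minimum are submodular, and the mixed case of submodularity follows from
$$g(X)+g(Y\cup I)\ge g(X\cap Y)+g(X\cup Y\cup I).$$
So $g'$ is a polymatroid. It is at most $\log\hat m$ on every atom, hence $\mathrm{wd}(g')\le w\log\hat m$. Since $g\le g'+\delta$ and $\delta\le\log(M/\hat m)$, the required bound follows. An epoch now costs $O(D\hat m^{w-1}M)$, and the rest of the proof is unchanged. $\square$

## 6 Related Work

**Datalog over Semirings.** The two-phase framework is due to Zhao et al. [25], as is the use of idempotence to add the contributions of several decompositions. Fattebert et al. [11] derive structural bounds on IDB sizes, and corresponding evaluation bounds, from edge covers. Any such bound on $N$ can be substituted into Theorem 3.1. Frisk et al. [12] study the convergence of iterative evaluation, which concerns the second phase.

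**Submodular Width.** Marx [20] introduced this width. PANDA [6] attains it up to polylogarithmic factors, and PANDAExpress [7] up to one logarithm. Jaguar [1] and Guanaco [2] come arbitrarily close to the same exponent. Bringmann and Gorbachev [8] avoid logarithmic factors for graph patterns, with an exponent that can exceed the submodular width.

Algorithm 1 builds on two ideas from this work: PANDAExpress gives weights to individual tuples, and Jaguar is guided by the submodularity violations of a set function. Profiles resemble the Kolmogorov complexities of subtuples, which obey information inequalities up to a logarithmic error [14]. The two estimates in Lemma 5.2 are of the standard kind used for adaptive frequency codes.

Lanzinger, Merkl and Suciu [19] separate submodular width from entropic width, and so show that non-Shannon inequalities affect widths. Proposition 3.4 is an example of the same phenomenon for the width in (2).

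**Output-Sensitive and Incremental Evaluation.** Bounds of the form $m\cdot\mathrm{OUT}^{1-1/k}$ for non-recursive acyclic queries are due to Deep et al. [9] and Hu [16]; see also [21] on output-sensitive bounds. For an individual acyclic query, Hu's exponent can be better than one stated in terms of head arity. Lemma 4.1 obtains the arity bound under insertions. Its use of capped lists to recognize heavy values follows the algorithm for regular path queries in [4].

Under insertions, free-connex acyclic queries admit constant amortized update time [22], and full conjunctive queries admit a total update time governed by the fractional hypertree width [3].

**Lower Bounds.** Zhao et al. [25] prove a size bound $\Omega(n^{k-1+kw})$ for integral $kw$ by translating non-recursive groundings into circuits. Our hard programs adapt their clique program. Theorem 3.5 also matches the term involving $m$, and its proof treats cyclic groundings. The exchange argument comes from monotone circuit complexity [17], and has been applied to homomorphism polynomials and sum-product queries in [10, 18].

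## 7 Conclusion

A Datalog program over a dioid can be grounded at a cost governed by the facts it derives. Relative to the bound $O(N^{1-1/k}(m+N)^w)$, discovering these facts recursively costs only a constant factor.

Our optimality result concerns grounding size in the worst case over programs. It does not determine the best exponent for each program, and it does not constrain algorithms that avoid groundings. We have also not treated the free-connex refinements of [25], which can be better for particular programs. Extending the counters to those refinements and to degree statistics of the fixpoint is a natural next step.

## A Missing Details from Section 3

*Proof of Proposition 3.4.* Let $U=\{1,2,3,4\}$. The Zhang–Yeung inequality [24] states that
$$2I(3;4)\le I(1;2)+I(1;34)+3I(3;4\mid1)+I(3;4\mid2).$$
Expanded into entropies, it reads
$$\begin{aligned}&h(12)+4h(134)+h(234)+h(1)+2h(3)+2h(4)\\&\qquad\le3h(13)+3h(14)+3h(34)+h(23)+h(24).\end{aligned} \tag{10}$$
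Let $\mathcal I$ consist of this inequality, with scope $U$. Let $S_1,\dots,S_6$ be the sets on its left side, in order. Their coefficients sum to $11$.

Let $v$ be the Vámos polymatroid on $U$. It has value $2$ on singletons, $3$ on pairs other than $12$, and $4$ on the pair $12$ and on all sets of size at least three. The numbers $v_i=v(S_i)$ are $4,4,4,2,2,2$. The left side of (10) equals $34$ at $v$.

***The Query.*** For $i\in[6]$, take disjoint sets of new variables $Y_i,Z_i$ with $|Y_i|=6$ and $|Z_i|=v_i-1$. Their union $W$ has $48$ elements. The query $\varphi$ has variables $U\cup W$ and the following EDB atoms:

- a binary atom on every pair, except the pair $12$ and, for each $i$, the pairs between $Y_i$ and $Z_i\cup(U\setminus S_i)$;
- a ternary atom on every triple inside one $Y_i$, and on every triple inside $\bigcup_iZ_i$.

Add the IDB atom $T(x_1)$, which changes neither $\Gamma$ nor the decompositions. The program is $T(x_2)\leftarrow\mathit{Start}(x_2)\oplus\varphi(x_2)$.

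***Upper Bound.*** Let $h\in\Gamma$. We have $h(U)\le h(13)+h(24)\le2$. So if $h$ violates (10), it contributes at most $2$ to (2).

Otherwise the left side of (10) is at most $11=34/3-1/3$. By averaging, some $i$ has $h(S_i)\le v_i/3-1/33$. The two bags
$$(W\setminus Z_i)\cup S_i\qquad\text{and}\qquad(W\setminus Y_i)\cup U$$
form a decomposition: an atom meeting $Y_i$ lies in the first, and any other atom lies in the second.

Shearer's inequality gives $h(W\setminus Z_i)\le(49-v_i)/3$ and $h(W\setminus Y_i)\le14$. The bags therefore have values at most $49/3-1/33$ and $16$. Hence $\mathsf{subw}_{\mathcal I}(P)\le49/3-1/33$.

***Lower Bound.*** The function
$$h^*(X)=\big(v(X\cap U)+|X\cap W|\big)/3$$
belongs to $\Gamma$. Take any decomposition, and join two variables when they share a bag. This graph is chordal, and each of its cliques lies in a bag.

Suppose first that $W$ is a clique. The set $U$ is connected, so the bags meeting $U$ form a subtree. Every variable of $W$ has a neighbor in $U$. By the Helly property of subtrees, some bag contains $W$ and an element of $U$. Its value is at least $50/3$.

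Otherwise some $y\in Y_i$ and $z\in Z_i$ are nonadjacent. Their common neighbors form a clique, since the graph has no induced 4-cycle. These neighbors include $S_i\cup(W\setminus(Y_i\cup Z_i))$. The clique $Y_i$ is completely joined to that set. So some bag contains $S_i\cup(W\setminus Z_i)$, whose value is $(v_i+49-v_i)/3=49/3$.

In both cases $\mathrm{wd}(h^*)\ge49/3$, and so $\mathsf{subw}(P)\ge49/3$. $\square$

## B Lower Bounds

We first extend the usual exchange argument for monotone circuits to systems that may contain cycles.

**Lemma B.1.** *Fix $L\ge2$ and sets $J_1,\dots,J_p\subseteq[L]$ such that every two elements of $[L]$ lie in a common $J_e$. With a distinct coefficient $z_{e,u}$ for each $e\in[p]$ and $u\in[d]^{J_e}$, let*
$$F=\bigoplus_{a\in[d]^L}\ \bigotimes_{e\in[p]}z_{e,a_{J_e}}.$$
*Let $G$ be a system of polynomial equations over these coefficients and $\mathbf 0,\mathbf 1$. Suppose that one variable of $G$ has least-fixpoint value $F$ for all coefficient values in $\mathsf{Trop}^+$. Then $|G|=\Omega(d^L)$.*

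*Proof.* By introducing variables for partial products, we may assume that every monomial has at most two factors. This changes the size by a constant factor.

A *derivation tree* is a finite tree that starts at the given variable and repeatedly expands a variable into the factors of one monomial of its equation. Its leaves are coefficients, and we disregard trees with a leaf $\mathbf 0$. Kleene iterates correspond to trees of bounded height. The least fixpoint is therefore the infimum, over derivation trees, of the numerical sum of the leaf values.

We first record the following fact.

$(*)$ *The leaves of every derivation tree include all coefficients of some monomial of $F$.*

To see this, give the coefficients $z_{e,u}$ at its leaves the numerical value $0$, and all others the value $\infty$. The least fixpoint is then $0$, so some monomial of $F$ is finite.

Now fix $a\in[d]^L$. Give its $p$ coefficients the numerical value $1$, and all other $z_{e,u}$ the value $\infty$. Then $F=p$. Finite tree values are integers, so some tree $\mathcal T_a$ has value exactly $p$. By $(*)$, it has each coefficient of $a$ at exactly one leaf, and its other leaves are $\mathbf 1$. We identify these $p$ leaves with $[p]$.

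For each $j\in[L]$, take the smallest connected subtree of $\mathcal T_a$ containing the leaves $e$ with $j\in J_e$. These subtrees intersect pairwise, so by the Helly property they have a common node $t$.

If $t$ is a leaf, it is a leaf $e$ with $J_e=[L]$, and its coefficient determines $a$. This accounts for at most $|G|$ tuples $a$.

Otherwise $t$ divides $[p]$ into at most three parts: the leaves below each of its children, and the remaining leaves. Every $j\in[L]$ occurs in sets $J_e$ from at least two parts. Define the *signature* of $a$ to be this ordered partition, together with the equation and monomial used at $t$. There are at most $3^p|G|$ signatures.

Suppose that $a$ and $a'$ have the same signature and $a_j\ne a'_j$. Choose a child of $t$ such that $j$ occurs both in its part and outside it. Replace its subtree in $\mathcal T_a$ by the corresponding subtree of $\mathcal T_{a'}$. The result is a derivation tree with exactly one coefficient for each $e\in[p]$. Two of these coefficients disagree on coordinate $j$, contradicting $(*)$.

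Signatures are therefore distinct, and $d^L\le(3^p+1)|G|$. $\square$

*Proof of Theorem 3.5.* In both cases below, we fix some annotations to $\mathbf 1$ so that the target $Q()$ becomes a polynomial as in Lemma B.1. Making this substitution in a grounding does not increase its size.

***Case $\mu\ge k$.*** Choose an integer $r\ge2$ such that $r\mu$ and $r\mu w$ are integers, and let $s=d^r$. Take disjoint sets of variables $Z_1,\dots,Z_k$ of size $r$ and $Y$ of size $r\mu w-r$, all ranging over $[d]$. Further variables $x_1,\dots,x_k$ range over $[s]$. The program is
$$\begin{aligned}
S(x_1,\dots,x_k)&\leftarrow\bigoplus_{Y,Z_1,\dots,Z_k}\ \bigotimes_{i\in[k]}\Big(\mathit{Id}(x_i,Z_i)\otimes\bigotimes_{J\subseteq Z_i\cup Y,\ |J|=r\mu}R_{i,J}(J)\Big),\\
Q()&\leftarrow\bigoplus_{x_1,\dots,x_k}S(x_1,\dots,x_k)\otimes U(x_1,\dots,x_k).
\end{aligned}$$
The relation $\mathit{Id}$ is the graph of a bijection $[s]\to[d]^r$ and is annotated by $\mathbf 1$. The relations $R_{i,J}$ and $U$ contain all tuples over their ranges. Thus $m=\Theta(s^\mu)$ and $N=s^k+1$.

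The second rule is acyclic. For the first, arrange the bags $Z_i\cup Y$ in a path and attach $\{x_i\}\cup Z_i$ to the $i$-th. Shearer's inequality gives $h(Z_i\cup Y)\le w$ for every $h\in\Gamma$, so $\mathsf{subw}(P)\le w$.

Through the bijection, the target is a polynomial as in Lemma B.1 whose $L=r(k-1+\mu w)$ coordinates are $Y\cup Z_1\cup\dots\cup Z_k$. Two coordinates in one $Z_i\cup Y$ occur together in some $R_{i,J}$, and all other pairs occur together in $U$. Every grounding therefore has size
$$\Omega(d^L)=\Omega(s^{k-1+\mu w})=\Omega\big(N^{1-1/k}(m+N)^w\big).$$

***Case $\mu<k$.*** Here $k\ge2$. Let $s=d^2$, $X=\{x_1,\dots,x_k\}$ and $Y=\{y_1,\dots,y_{kw-1}\}$. These variables range over $s$ constants, identified with $[d]^2$.

Let $\mathit{Dom}$ contain these constants, and let $\pi_1,\pi_2$ be the graphs of the two coordinate projections. These three relations are annotated by $\mathbf 1$. For every pair of distinct variables $v,v'\in X\cup Y$, taken in a fixed order, and all $i,j\in\{1,2\}$, include the rule
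$$F_{vv'ij}(v,v')\leftarrow\bigoplus_{u,u'}\pi_i(v,u)\otimes E_{vv'ij}(u,u')\otimes\pi_j(v',u'),$$
where the EDB relation $E_{vv'ij}$ contains all of $[d]\times[d]$. Include also
$$T(z_1,\dots,z_k)\leftarrow\bigotimes_{i\in[k]}\mathit{Dom}(z_i).$$

The rule for $S(X)$ sums over $Y$ the product of the following atoms:

- a unary EDB atom $U_v(v)$ for each $v\in X\cup Y$, whose relation contains all $s$ constants;
- all atoms $F_{vv'ij}(v,v')$ with $\{v,v'\}\not\subseteq X$;
- an atom $T$ on every $k$-subset of every set $\{x_i\}\cup Y$.

The rule for $Q()$ sums over $X$ the product of $S(X)$ and all atoms $F_{vv'ij}(v,v')$ with $v,v'\in X$. To adjust the input size, add an otherwise unused rule $Z()\leftarrow\bigoplus_u\mathit{Pad}(u)$, with $\lceil s^\mu\rceil$ facts in $\mathit{Pad}$. Then $m=\Theta(s^\mu)$ and $N=\Theta(s^k)$.

All rules except the one for $S$ are acyclic. That rule has the decomposition with bags $\{x_i\}\cup Y$. Each bag has $kw$ variables and all its $k$-subsets are atoms, so $\mathsf{subw}(P)\le w$.

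All facts of $T$ have value $\mathbf 1$. The target is thus a polynomial as in Lemma B.1 with two coordinates for each variable of $X\cup Y$, so $L=2(k-1+kw)$. Every pair of coordinates occurs together in some $U_v$ or $E_{vv'ij}$. Every grounding therefore has size
$$\Omega(d^L)=\Omega(s^{k-1+kw})=\Omega\big(N^{1-1/k}(m+N)^w\big).\qquad\square$$
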